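# Instantiation modulo Integers with Non-Ground Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** The scheme of Echenim and Peltier instantiates integer variables with their upper bounds. It never uses the lower bounds as instances, yet it requires them to be ground terms or variables. We ask what happens without this requirement. We consider universal clauses over linear integer arithmetic with uninterpreted functions of any arity, applied to variables or ground terms, and we allow any linear combination of such applications as a lower bound. If every variable has a ground upper bound, finite instantiation remains complete. In general it does not, but satisfiability is still decidable: it is NEXPTIME-complete, and NP-complete for a fixed number of variables per clause. The proof extends the elimination of Ramsey quantifiers in Presburger arithmetic from sequences to functions of any arity. Admitting non-ground upper bounds in the guards, or any one further linear inequality between variables, leads to undecidability.

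## 1 Introduction

Quantified properties of arrays are usually handed to an SMT solver as finitely many ground instances. This is complete when the quantified indices are compared only with each other, by $\le$, and with ground terms. The array property fragment [5] has this form, and so have the arithmetic parts of the fragments in [8, 9, 11, 15].

The restriction excludes common assertions, such as "every pointer leads forward" or "row $x$ is empty from position $\mathit{len}(x)$ on". There is a good reason for it: allowing reads at quantified indices in the guards makes the array property fragment undecidable [5]. Accordingly, the axiom $\mathtt{select}(t,x)\le x$ is set aside in [9]. The logics of [2, 14] do compare an index with the value stored there, but they concern one-dimensional arrays and limit the interaction between quantified indices.

The scheme of Echenim and Peltier [8] has an asymmetry that the procedure of [5] does not have. It instantiates variables with upper bounds only, together with one large constant $\chi$. In [8], and later in [15], this serves to reduce the number of instances. It also raises a question about expressiveness. *If lower bounds are never used as instances, why should they be ground?*

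In this paper we show that they need not be, for functions applied to variables or ground terms. When all variables are bounded above, the instantiation set does not depend on the values of the non-ground lower bounds. Otherwise $\chi$ has to be replaced by an infinite increasing sequence, and an unsatisfiable problem may have no unsatisfiable finite set of instances. We nevertheless reduce the infinite set of instances to one quantifier-free arithmetic formula of exponential size. This also gives an answer to the question, left open in [8], of how to admit more general functions of range $\mathbb Z$.

The reduction rests on a result of independent interest. We decide whether there are integer-valued functions on finite sets of natural numbers that satisfy a given Boolean combination of linear inequalities on every $k$-element set. For unary functions this is the elimination of Ramsey quantifiers, studied in [18, 7, 3]. To our knowledge the general case is new. The ranking of linear forms by order of growth follows the spirit of Hahn's embedding theorem and of [6]. The use of Ramsey theory to obtain order-invariant solutions is borrowed from [16]. Orbit-finite integer programming [12] is a different, undecidable problem, with infinite sums and finitely supported solutions.

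The paper is arranged as follows. After the preliminaries, Section 3 defines one-sided $\mathbb Z$-clauses and Section 4 instantiates them. Section 5 solves the infinite systems that result. Section 6 combines the two steps and shows that the guards cannot be enlarged in the ways mentioned above. Section 7 gives applications.

## 2 Preliminaries

Until Section 7 the only sort is $\mathbb Z$, always interpreted as the integers. Terms are built from variables, binary numerals, addition, multiplication by numerals, and uninterpreted symbols $f:\mathbb Z^d\to\mathbb Z$. Those with $d=0$ are *constants*. A term $f(u_1,\dots,u_d)$ with $f$ uninterpreted is an *application*. A predicate is represented by an atom $0\le f(\bar u)$. Given an interpretation $I$ and an assignment $\alpha$, the value of a term $t$ is $I_\alpha(t)$, or $I(t)$ if $t$ is ground. Sets of clauses are finite. Satisfiability of existential Presburger formulas is in NP [4].

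We write $[k]$ for $\{1,\dots,k\}$ and $[H]^k$ for the set of $k$-element subsets of $H$. If $K=\{n_1<\dots<n_k\}$ and $P\subseteq[k]$, then $K_P=\{n_i\mid i\in P\}$. We use three classical theorems [10, 13].

* **Ramsey's theorem.** Every finite colouring of $[\mathbb N]^k$ is constant on $[H]^k$ for some infinite $H$.
* **The Erdős–Rado theorem.** For every function $v$ on $[\mathbb N]^k$ there are an infinite $H$ and a set $P\subseteq[k]$ such that, for $K,K'\in[H]^k$, we have $v(K)=v(K')$ if and only if $K_P=K'_P$.
* **The product Ramsey theorem.** For all $q,k$ and $d_0,\dots,d_r\le k$ there is an $R$ with the following property. If $|H_0|=\dots=|H_r|=R$, every $q$-colouring of $\prod_l[H_l]^{d_l}$ is constant on $\prod_l[H'_l]^{d_l}$ for some $k$-element sets $H'_l\subseteq H_l$.

By iteration, each theorem applies to finitely many colourings at once.

## 3 One-sided $\mathbb Z$-clauses

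**Definition 1.** A *data term* is an integer linear combination of numerals and of applications whose arguments are variables or ground terms. A *data formula* is a Boolean combination of inequalities between data terms.

Every ground term is a data term, and so is $f(x,y)-2g(x)$. The terms $x$, $f(x+1)$ and $f(g(x))$ are not.

**Definition 2.** A *one-sided $\mathbb Z$-clause* is an expression $\Lambda\,\|\,C$, where $C$ is a data formula and the *guard* $\Lambda$ is a conjunction of atoms of the following forms:

1. $x\le t$, where $t$ is ground;
2. $x\le y$;
3. $s\le a_1x_1+\dots+a_nx_n$, where $s$ is a data term and $a_1,\dots,a_n\in\mathbb N$.

It stands for the universal closure of $\Lambda\Rightarrow C$. We write $\Box$ for the false formula.

The inequality formulas of [8] correspond to the case where every atom of the third form is $s\le x$ with $s$ ground.

**Example 3.** The following clauses are one-sided.

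| Clause | Meaning |
|---|---|
| $\mathit{next}(x)\le x\ \Vert\ \Box$ | Pointers lead forward. |
| $\mathit{len}(x)\le y\ \Vert\ m(x,y)=0$ | Row $x$ is empty from $\mathit{len}(x)$ on. |
| $g(x)\le y,\ a(y)\le x\ \Vert\ \Box$ | $a$ tends to $+\infty$, with modulus $g$. |

**Definition 4.** For a set $S$ of one-sided clauses, the set $B_S$ consists of $0$, of the terms $t$ in atoms of the first form, and of all ground arguments of applications occurring in $S$, at any depth.

## 4 Instantiation of one-sided clauses

Models are built by projecting indices onto a set of representatives, as in [5, 11, 15]. The point is that rounding upwards preserves atoms of the third form, whatever the term $s$ is.

**Lemma 5.** *Let $S$ be a set of one-sided clauses and $I$ an interpretation. Let $D\subseteq\mathbb Z$ be unbounded above and contain $I(B_S)$. If the clauses of $S$ hold in $I$ under all assignments with values in $D$, then $S$ has a model that agrees with $I$ on the constants.*

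*Proof.* Let $h(n)=\min\{d\in D\mid d\ge n\}$. This function is monotone, fixes $D$, and satisfies $h(n)\ge n$. Define $J$ by
$$f^J(n_1,\dots,n_d)=f^I(h(n_1),\dots,h(n_d)).$$
Ground arguments belong to $B_S$, so by induction $J(t)=I(t)$ for every ground term $t$ of $S$. Hence $J_\alpha(s)=I_{h\alpha}(s)$ for every data term $s$ of $S$ and every assignment $\alpha$.

Let $\Lambda\,\|\,C$ be in $S$ and let $\alpha$ satisfy $\Lambda$ in $J$. We check that $h\alpha$ satisfies each atom of $\Lambda$ in $I$.

* If $\alpha(x)\le J(t)$, then $h\alpha(x)\le h(I(t))=I(t)$.
* If $\alpha(x)\le\alpha(y)$, then $h\alpha(x)\le h\alpha(y)$.
* If $J_\alpha(s)\le\sum a_i\alpha(x_i)$, then $I_{h\alpha}(s)=J_\alpha(s)\le\sum a_i\,h\alpha(x_i)$.

Thus $C$ holds in $I$ under $h\alpha$, and therefore in $J$ under $\alpha$. ∎

Call a clause *bounded* if, for each of its variables $x$, its guard contains a chain $x\le\dots\le t$ of atoms of the second form followed by one of the first form.

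**Theorem 6.** *A set $S$ of bounded one-sided clauses is satisfiable if and only if the set of its instances over $B_S$ is satisfiable.*

*Proof.* Let $I$ satisfy the instances, and let $D$ consist of $I(B_S)$ and all integers above $\max I(B_S)$. An assignment in $D$ that satisfies a guard takes its values in $I(B_S)$, so Lemma 5 applies. The converse is immediate. ∎

**Example 7.** The clause
$$x\le n,\ y\le n,\ \mathit{last}(x)+1\le y\ \|\ a(y)\ne a(x)$$
says that the value $a(x)$ does not occur after position $\mathit{last}(x)$. Given ground facts about $n$, $a(i)$, $a(j)$ and $\mathit{last}(i)$, the terms $0,n,i,j$ suffice. A scheme that also used lower bounds would generate $\mathit{last}(i)+1$, then $\mathit{last}(\mathit{last}(i)+1)+1$, and so on.

Without boundedness, no choice of instances is complete.

**Proposition 8.** *The following set is unsatisfiable, but every finite set of its ground instances is satisfiable:*
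$$f(x)\le x\ \|\ \Box,\qquad f(x)\le y\ \|\ g(y)<g(x),\qquad \|\ 0\le g(x).$$

*Proof.* In a model, $g(0),g(f(0)),g(f(f(0))),\dots$ would be a strictly decreasing sequence in $\mathbb N$. Now put $f(x)=x+N$ and $g(x)=N-\lfloor x/N\rfloor$, and interpret any other symbol by $0$. The first two clauses hold, and the third holds for $x\le N^2$. Each fixed ground term has value $O(N)$. Hence any finite set of instances holds for large $N$. ∎

By Lemma 5, it is enough to instantiate over $B_S$ and an *infinite* sequence $\chi_1<\chi_2<\cdots$. The resulting constraints have the same form on every increasing tuple of the $\chi_n$. We now study such systems.

## 5 Solving Ramsey systems

**Definition 9.** Fix $k\ge1$ and finitely many symbols, each with an arity at most $k$. A *cell* is a pair $(f,A)$, where $A\subset\mathbb N$ has as many elements as the arity of $f$. A *table* $F$ maps every cell to an integer.

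A *form* is an expression $L=\sum a_{f,P}\,f\langle P\rangle$ with integer coefficients, where $P\subseteq[k]$ and $|P|$ is the arity of $f$. Its value at $K\in[\mathbb N]^k$ is
$$L[F](K)=\sum a_{f,P}\,F(f,K_P).$$
A *Ramsey system of width $k$* is a formula $\Phi$ built with $\wedge$ and $\vee$ from atoms $L_i\ge b_i$, with $i\in[m]$ and $b_i\in\mathbb Z$. A table is a *solution* if it satisfies $\Phi$ at every $K\in[\mathbb N]^k$.

Negation adds nothing, since $L\ge b$ fails exactly when $-L\ge1-b$ holds.

**Example 10.** The system $f\langle1,2\rangle\ge0\ \wedge\ f\langle1,3\rangle-f\langle2,3\rangle\ge1$ is solved by $F(f,\{n_1<n_2\})=n_2-n_1$. It has no solution if $f\langle2,3\rangle$ is replaced by $f\langle1,4\rangle$. The system
$$f\langle2,4\rangle-f\langle1,4\rangle-f\langle2,3\rangle+f\langle1,3\rangle\ge1$$
is solved by $n_1n_2$, but by no sum $g(n_1)+g'(n_2)$. So the reduction of [3], which replaces values attached to pairs by such sums, does not extend to these systems.

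We shall describe a solution as a constant table plus an infinite sum of simple tables with rapidly growing weights. Each simple table makes some forms positive and has no effect on the forms of smaller magnitude.

Two tuples of labelled finite subsets of $\mathbb N$ have the same *type* if their labels agree and an increasing bijection between their unions maps one tuple to the other. Cells are labelled sets, and so are the scales defined next.

**Definition 11.** A *certificate* for $\Phi$ starts with a set $T\subseteq[m]$ whose atoms propositionally imply $\Phi$, and a number $r_i\in\{0,\dots,k\}$ for each $i\in T$.

A *scale* is a pair $\sigma=(i,E)$ with $i\in T$, $r_i>0$ and $E\in[\mathbb N]^{r_i}$. We put $\operatorname{top}\sigma=\max E$. For $r_i>0$ and $K\in[\mathbb N]^k$, we write $\operatorname{sc}(i,K)$ for the scale $(i,K_{[r_i]})$.

The certificate further consists of:

* a table $Z$ such that $Z(f,A)=z_f$ depends only on $f$;
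* a total preorder $\preceq$ on scales, with strict part $\prec$ and equivalence $\sim$, such that whether $\tau\preceq\sigma$ holds depends only on the type of $(\tau,\sigma)$;
* a table $G_\sigma$ for each scale, such that $G_\sigma(f,A)$ depends only on the type of $(\sigma,(f,A))$.

The following conditions must hold for all scales $\sigma,\tau$, all $i\in T$ and all $K$.

* **(C1)** If $r_i=0$, then $L_i[Z]\ge b_i$.
* **(C2)** If $\operatorname{top}\sigma<\operatorname{top}\tau$, then $\sigma\prec\tau$.
* **(C3)** If all elements of $A$ are below $\operatorname{top}\sigma$, in particular if $A=\emptyset$, then $G_\sigma(f,A)=0$.
* **(C4)** If $r_i=0$ or $\operatorname{sc}(i,K)\prec\sigma$, then $L_i[G_\sigma](K)=0$.
* **(C5)** If $r_i>0$ and $\operatorname{sc}(i,K)\sim\sigma$, then $L_i[G_\sigma](K)\ge1$.

There are finitely many types, so a certificate is a finite object.

**Example 12.** For $f\langle1\rangle\ge0\ \wedge\ f\langle2\rangle-2f\langle1\rangle\ge1$, take $r_1=1$, $r_2=2$ and $z_f=0$. Compare scales by their tops, and let $G_\sigma$ be $1$ at the cell $(f,\{\operatorname{top}\sigma\})$ and $0$ elsewhere.

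**Lemma 13.** *If $\Phi$ has a certificate, then it has a solution $F$ with $F(f,\emptyset)=z_f$ for every nullary $f$.*

*Proof.* By (C2), only finitely many scales are strictly below a given scale $\sigma$. Let $\operatorname{rk}\sigma$ be their number. The quantities $|L_i[G_\sigma](K)|$ take finitely many values, so they have a bound $M\ge1$. Put $W=M+1$ and
$$G=\sum_\sigma W^{\operatorname{rk}\sigma}\,G_\sigma .$$
By (C3), this sum is finite at each cell and vanishes at the nullary cells. By (C4), $L_i[G](K)=0$ when $r_i=0$.

Suppose $r_i>0$, and let $\tau=\operatorname{sc}(i,K)$ have rank $\rho$. We split $L_i[G](K)$ into three parts.

* The scales $\sigma\succ\tau$ contribute $0$, by (C4).
* The scales $\sigma\sim\tau$, which include $\tau$, contribute at least $W^\rho$, by (C5).
* There are $\rho$ scales $\sigma\prec\tau$. List them in nondecreasing order as $\sigma_0,\dots,\sigma_{\rho-1}$. Then $\operatorname{rk}\sigma_j\le j$, so their contribution is at most $M\sum_{j<\rho}W^j=W^\rho-1$ in absolute value.

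Hence $L_i[G](K)\ge1$. Choose $N\in\mathbb N$ with $N\ge b_i-L_i[Z]$ for all $i\in T$. Together with (C1), this shows that $F=Z+NG$ satisfies every atom of $T$ at every $K$. ∎

**Lemma 14.** *If $\Phi$ has a solution $F$, then it has a certificate with $z_f=F(f,\emptyset)$ for every nullary $f$.*

*Proof.* Restricting $F$ to an infinite subset of $\mathbb N$ and renumbering gives a solution with the same nullary values. We do this several times. Each restriction preserves the properties obtained before it.

*Step 1: the scales.* By Ramsey's theorem, we may assume that the set $T$ of atoms true at $K$ does not depend on $K$. By the Erdős–Rado theorem, we may assume that each $i\in T$ has a set $P_i\subseteq[k]$ such that
$$L_i[F](K)=L_i[F](K')\iff K_{P_i}=K'_{P_i}.$$
Let $r_i=\max P_i$, with $r_i=0$ if $P_i$ is empty. If $r_i=0$, then $L_i[F]$ is a constant $\gamma_i\ge b_i$. Otherwise $L_i[F](K)$ depends only on $\sigma=\operatorname{sc}(i,K)$, and we denote it by $v(\sigma)$.

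For a given $i$, the integer $v(\sigma)$ is at least $b_i$ and determines $\operatorname{top}\sigma$. So only finitely many scales have a value below any given bound:
$$v(\sigma)\to+\infty\quad\text{as}\quad\operatorname{top}\sigma\to\infty.\tag{1}$$
After dropping an initial segment of $\mathbb N$, all values $v(\sigma)$ are positive.

*Step 2: the preorder.* A pair of scales $(\tau,\sigma)$ of a given type is determined by the union of its two sets. Thus the ratio $v(\tau)/v(\sigma)$ is a function on some $[\mathbb N]^l$. Fix a metric on the compact space $[0,\infty]$. Ramsey's theorem gives infinite sets $Y_1\supseteq Y_2\supseteq\cdots$ such that, for every type, the ratios within $Y_n$ form a set of diameter at most $1/n$. Restrict $F$ to an increasing sequence whose $n$-th element lies in $Y_n$.

For each type, the ratio now converges in $[0,\infty]$ as the least index of the pair tends to infinity. Write $\lambda(\tau,\sigma)$ for the limit associated with the type of $(\tau,\sigma)$, and define
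$$\tau\preceq\sigma\iff\lambda(\tau,\sigma)<\infty .$$
This relation is total, because $\lambda(\sigma,\tau)=1/\lambda(\tau,\sigma)$. It is transitive, as one sees by shifting three scales to the right together and multiplying the ratios. Moreover, $\tau\prec\sigma$ means $\lambda(\tau,\sigma)=0$, and $\tau\sim\sigma$ means $0<\lambda(\tau,\sigma)<\infty$.

Suppose $\operatorname{top}\sigma<\operatorname{top}\tau$. Shift the pair arbitrarily far to the right, and then increase $\operatorname{top}\tau$ alone. The type is unchanged, and by (1) the ratio $v(\tau)/v(\sigma)$ becomes arbitrarily large. So $\lambda(\tau,\sigma)=\infty$, which proves (C2).

*Step 3: the table $Z$.* Consider the following equations in the unknowns $z_f$:
$$L_i[Z]=\gamma_i\quad(r_i=0),\qquad z_f=F(f,\emptyset)\quad(f\text{ nullary}).$$
For any $q\ge1$, Ramsey's theorem gives a set $K$ on whose subsets $F(f,A)\bmod q$ depends only on $f$. These residues solve the equations modulo $q$. By the Smith normal form, an integer linear system that is solvable modulo every $q$ is solvable in $\mathbb Z$. This gives (C1).

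*Step 4: the tables $G_\sigma$.* Fix $j\in T$ with $r=r_j>0$, and consider the scales $\sigma=(j,E)$. Introduce one unknown for each type of pair $(\sigma,(f,A))$, standing for $G_\sigma(f,A)$. Impose the equations (C3) together with
$$L_i[G_\sigma](K)=\begin{cases}0&\text{if }r_i=0,\\ \lambda(\operatorname{sc}(i,K),\sigma)&\text{if }r_i>0\text{ and }\operatorname{sc}(i,K)\preceq\sigma.\end{cases}\tag{2}$$
Each equation (2) depends only on $i$ and the type of $(E,K)$. We thus have a finite system $Qy=c$, with $Q$ an integer matrix and $c$ a real vector.

We claim that it has a real solution. Suppose not. The left kernel of $Q$ has a rational basis, so there is an integer row vector $\mu$ with $\mu Q=0$ and $\delta=\mu c\ne0$.

Let $q$ be a large integer. Let $R$ be given by the product Ramsey theorem for subsets of size $k$, with one $q$-colouring for each unknown. We choose numbers $e_l$ and $R$-element sets $H_l$ with
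$$H_0<e_1<H_1<\dots<H_{r-1}<e_r<H_r .$$
Put $E=\{e_1,\dots,e_r\}$, $\sigma=(j,E)$, $U=E\cup\bigcup_lH_l$ and $X=F/v(\sigma)$. The choices are made from left to right, subject to two requirements.

* The minimum of $H_0$ is so large that, beyond it, every ratio with a finite limit is within $1/q$ of that limit.
* The number $e_r$ is so large that $|X(f,A)|\le1/q$ for all $A\subseteq U$ below $e_r$, and $|\gamma_i|/v(\sigma)\le1/q$ whenever $r_i=0$. This is possible by (1).

For $r_i>0$ we have $L_i[X](K)=v(\operatorname{sc}(i,K))/v(\sigma)$. Hence $X$, in place of $G_\sigma$, satisfies all instances of (C3) and (2) inside $U$ with error at most $1/q$.

Divide the circle $\mathbb R/\mathbb Z$ into $q$ equal arcs, and colour each cell inside $U$ by the arc containing $X(f,A)/2\delta$. The type of $(\sigma,(f,A))$ is given by $f$, the set $A\cap E$ and the numbers $|A\cap H_l|$. So there are $k$-element sets $H'_l\subseteq H_l$ such that, inside $U'=E\cup\bigcup_lH'_l$, the colour depends only on the type.

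Every type of $(\sigma,(f,A))$ and of $(E,K)$ is realized inside $U'$. Give each unknown the value of $X$ at one cell of its type inside $U'$, and call the resulting vector $y$. Take an instance inside $U'$ of any equation, divided by $2\delta$. Replacing each value of $X$ by the corresponding entry of $y$ changes its left side by an integer plus $O(1/q)$. Therefore every entry of $(Qy-c)/2\delta$ is within $O(1/q)$ of an integer, with a constant independent of $q$. The same then holds for
$$\mu(Qy-c)/2\delta=-\tfrac12 ,$$
which is absurd for large $q$. This proves the claim.

A real solution satisfies (C3) and (C4), and satisfies (C5) with $>0$ in place of $\ge1$. These are finitely many homogeneous equations and strict inequalities with integer coefficients. They therefore have a rational solution, and clearing denominators gives the tables $G_\sigma$. ∎

We obtain the main result of this section.

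**Theorem 15.** *Given a Ramsey system $\Phi$ of width $k$, one can compute in time $2^{O(k)}|\Phi|^{O(1)}$ an existential Presburger formula whose free variables are the nullary symbols, and which holds exactly for the values that extend to a solution of $\Phi$.*

*Proof.* By Lemmas 13 and 14, it suffices to express that a certificate exists. Use Boolean unknowns for $T$, for the numbers $r_i$, and for the value of $\preceq$ on each type. Use integer unknowns for the $z_f$ and for the value of $G_\sigma(f,A)$ on each type. We do this for all potential scales $(i,E)$ with $1\le|E|\le k$, and impose a condition on such a scale only when $i\in T$ and $r_i=|E|$.

Each condition, including totality and transitivity of $\preceq$, involves at most three labelled sets of size at most $k$. So it is enough to impose it for subsets of $[3k]$, which gives the stated bound. ∎

## 6 Completeness of the combined scheme

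Let $S$ be a set of one-sided clauses with at most $k\ge2$ variables each, and let $\chi_1,\dots,\chi_k$ be fresh constants. Let $S_1$ consist of all instances of $S$ over $B_S\cup\{\chi_1,\dots,\chi_k\}$, together with $\chi_1<\chi_2$ and $t<\chi_1$ for $t\in B_S$.

In $S_1$, every argument of an application belongs to $B_S$ or is one of the $\chi_i$. Consider an application of a symbol of $S$, and let $P=\{i_1<\dots<i_d\}$ be the set of indices of the $\chi_i$ that it contains. Its *shape* is obtained by renaming each $\chi_{i_l}$ to $\chi_l$, and has arity $d$. For example, $f(\chi_4,c,\chi_2)$ has the shape $f(\chi_2,c,\chi_1)$, of arity $2$.

**Definition 16.** For any two shapes $f(\bar u)$ and $f(\bar w)$ with the same $\chi_l$ at the same positions, add to $S_1$ the formula
$$\bigwedge_i u_i=w_i\ \Rightarrow\ f(\bar u)=f(\bar w).\tag{3}$$
The Ramsey system $\Phi_S$ has one symbol for each shape, and a unary symbol $\chi$. It is the conjunction of the formulas above, after two replacements. Each outermost application of a symbol of $S$, with shape $p$ and index set $P$, becomes $p\langle P\rangle$. Each remaining $\chi_i$ becomes $\chi\langle i\rangle$.

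The constants of $S$ are nullary symbols of $\Phi_S$.

**Lemma 17.** *Given values of the constants of $S$ extend to a model of $S$ if and only if they extend to a solution of $\Phi_S$.*

*Proof.* Let $I$ be a model, and choose integers $c_0<c_1<\cdots$ above $I(B_S)$. Put $F(\chi,\{n\})=c_n$. Let $F(p,\{n_1<\dots<n_d\})$ be the value of the shape $p$ in $I$ when $\chi_l$ denotes $c_{n_l}$. Then $F$ is a solution.

Conversely, let $F$ be a solution and put $c_n=F(\chi,\{n\})$. The translation of a term $t\in B_S$ contains only nullary symbols, so it has a value $\operatorname{val}(t)$. The $c_n$ are strictly increasing and exceed all these values.

For a shape $p=f(\bar u)$ and a set $A=\{n_1<\dots<n_d\}$, define $f^I(\bar m)=F(p,A)$, where
$$m_i=\begin{cases}\operatorname{val}(u_i)&\text{if }u_i\in B_S,\\ c_{n_l}&\text{if }u_i=\chi_l.\end{cases}$$
The tuple $\bar m$ determines $A$ and the positions of the $\chi_l$. Hence the definition is consistent, by (3) applied at a set $K$ that begins with $A$. Let $f^I$ be $0$ elsewhere. By induction on terms, $I(t)=\operatorname{val}(t)$ for $t\in B_S$.

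Put $D=I(B_S)\cup\{c_n\mid n\in\mathbb N\}$. An assignment in $D$ to the variables of a clause uses at most $k$ of the $c_n$. Choose $K\in[\mathbb N]^k$ containing their indices. The truth value of the clause under this assignment is that of one of its translated instances at $K$, so the clause holds. Lemma 5 now gives a model of $S$. ∎

**Theorem 18.** *Let $S$ be a set of one-sided clauses with at most $k\ge2$ variables each. One can compute in time $|S|^{O(k)}$ an existential Presburger formula that defines the set of values of the constants for which $S$ has a model. Satisfiability of sets of one-sided clauses is NEXPTIME-complete, and it is NP-complete for each fixed $k$.*

*Proof.* The system $\Phi_S$ has width $k$ and is computed in time $|S|^{O(k)}$. Lemma 17 and Theorem 15 give the formula, and hence both upper bounds.

Ground clauses already give NP-hardness. A Skolemized Bernays–Schönfinkel sentence without equality is a one-sided clause with an empty guard. If it is satisfiable, it has a finite model, and by duplicating elements it has one with domain $\mathbb Z$. Satisfiability of these sentences is NEXPTIME-hard [17]. ∎

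### Summary

A set $S$ of one-sided clauses is decided as follows.

1. Collect the set $B_S$ of ground upper bounds and ground arguments.
2. If all clauses are bounded, pass their instances over $B_S$ to a ground solver.
3. Otherwise instantiate over $B_S\cup\{\chi_1,\dots,\chi_k\}$ and form $\Phi_S$.
4. Pass the conditions for a certificate of $\Phi_S$ to a solver for linear integer arithmetic.

### Limits of the class

A linear inequality between variables is equivalent to an atom of Definition 2 if it has at most one variable, if it can be written $c\le\sum a_ix_i$ with all $a_i\ge0$, or if it is equivalent to $x\le y$. We show that no other can be added. For $x<y$, undecidability in the setting of arrays was already known (see [19]).

**Lemma 19.** *Let $S_0$ be any set of clauses, $p$ a constant and $\mathrm{Next}(x,y)$ a data formula. Suppose that:*

1. *every model of $S_0$ has an infinite $\mathrm{Next}$-path from $p$, possibly with repetitions;*
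2. *for each $n$, some model of $S_0$ interprets $\mathrm{Next}$ as the graph of a function $\varphi$ such that $p,\varphi(p),\dots,\varphi^n(p)$ are distinct.*

*Then satisfiability of $S_0\cup S$, for one-sided $S$, is undecidable.*

*Proof.* Take a deterministic two-counter machine. Fresh unary symbols attach to each $x$ a state, two counter values and a number $\mathit{clock}(x)$. Let $S$ say that $p$ carries the initial configuration. Let it also say that if $x$ carries a non-halting state and $\mathrm{Next}(x,y)$ holds, then $y$ carries the next configuration and $0\le\mathit{clock}(y)<\mathit{clock}(x)$. Both statements are data formulas.

If $S_0\cup S$ has a model, the path from $p$ follows the run while the clock decreases, so the machine halts. If the machine halts in $n$ steps, write its run on $p,\dots,\varphi^n(p)$ with clocks $n,\dots,0$, and put the halting state everywhere else. ∎

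**Theorem 20.** *Satisfiability is undecidable if the guards of Definition 2 may also contain either of the following:*

1. *atoms $x\le f(x)$;*
2. *one fixed atom $c\le a_1x_1+\dots+a_nx_n$, where $c\in\mathbb Z$, $n\ge2$, the variables are distinct, the coefficients are nonzero and $a_1<0$, provided it is not equivalent to $x_1\le x_2$.*

*Proof.* We apply Lemma 19. In the first case, the clauses $x\le f(x)\,\|\,\Box$ and $f(x)+2\le x\,\|\,\Box$ say that $f(x)=x-1$. Take $f(y)=f(x)+1$ for $\mathrm{Next}$.

In the second case, call the atom $A(x_1,\dots,x_n)$ and fix numerals $m_3,\dots,m_n$. Then $A(u,w,m_3,\dots,m_n)$ is equivalent to $u\le\varphi(w)$, where
$$\varphi(w)=\lfloor\alpha w+\beta\rfloor,\qquad \alpha=\frac{a_2}{|a_1|}\ne0,\qquad\beta=\frac{\sum_{i\ge3}a_im_i-c}{|a_1|}.$$
Let $S_0$ consist of the equations $e(p)=p$ and $e(m_i)=m_i$, and of the clauses
$$e(x)+1\le x\ \|\ \Box,\qquad A(x_1,\dots,x_n)\ \|\ A(e(x_1),\dots,e(x_n)).$$
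Interpreting $e$ as the identity gives a model for every value of $p$. In any model, for all $w$,
$$\varphi(w)\le e(\varphi(w))\le\varphi(e(w)).\tag{4}$$

If $\alpha=-1$, then $\varphi$ is a strictly decreasing function. So (4) gives $e(w)\le w$, and $e$ is the identity. Take $e(y)=e(x)+1$ for $\mathrm{Next}$.

Otherwise take $e(y)=\varphi(e(x))$ for $\mathrm{Next}$, written as two linear inequalities. By (4), $\varphi$ maps fixed points of $e$ to fixed points of $e$, so the orbit of $p$ is a $\mathrm{Next}$-path. It remains to check the second hypothesis of Lemma 19.

If $|\alpha|\ne1$, then $\varphi^j(p)=\alpha^jp+O(1)$ for each fixed $j$, so any prescribed number of iterates are distinct for large $p$. If $\alpha=1$, then $\varphi$ is the translation by $\lfloor\beta\rfloor$. This number is nonzero by hypothesis when $n=2$, and by a suitable choice of $m_3$ when $n\ge3$. ∎

## 7 Applications

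### Arrays with integer indices

An array with integer entries is a function symbol. For ground $t$ and $v$, the equation $b=\mathtt{store}(a,t,v)$ is expressed as in [8] by
$$b(t)=v,\qquad x\le t-1\ \|\ b(x)=a(x),\qquad t+1\le x\ \|\ b(x)=a(x).$$
Theorem 18 thus covers the array property fragment with integer entries, in any dimension, together with clauses such as those of Examples 3 and 7.

Both orientations can be used in one problem. Declare each variable and each argument position to be *upward* or *downward*, and let variables occur only in positions of their own kind. Allow ground bounds, atoms $x\le y$ between variables of the same kind, and atoms
$$s+\sum b_jy_j\le\sum a_ix_i,$$
where $s$ is a data term, the $x_i$ are upward, the $y_j$ are downward, and $a_i,b_j\ge0$. Changing the sign of all downward variables and positions gives one-sided clauses. The axiom $\mathtt{select}(t,x)\le x$ of [9] is of this kind, with $x$ downward.

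### Eventual properties and nested reads

Write $\forall^\infty x$ for "for all sufficiently large $x$".

**Corollary 21.** *Satisfiability is NEXPTIME-complete for conjunctions of sentences $Q_1x_1\cdots Q_nx_n\bigwedge_j(\Lambda_j\Rightarrow C_j)$, where each $Q_i$ is $\forall$ or $\forall^\infty$ and each $\Lambda_j\,\|\,C_j$ is one-sided.*

*Proof.* Read $\forall^\infty x_i\,\psi$ as $\exists z\,\forall x_i\,(z\le x_i\Rightarrow\psi)$. Skolemization adds an atom $g_i(x_1,\dots,x_{i-1})\le x_i$ to every guard, and Theorem 18 applies. ∎

The symbols $g_i$ can have high arity even when all arrays are one-dimensional.

Now declare some symbols to be *monotone*, that is, nondecreasing in every argument. A *nested term* is a data term, a sum of nested terms, or a monotone symbol applied to variables and nested terms.

**Corollary 22.** *Satisfiability remains decidable if one adds monotonicity declarations and universal inequalities $s+\sum a_ix_i\le u$, where $s$ is a data term, $a_i\in\mathbb N$ and $u$ is a nested term.*

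*Proof.* Monotonicity is the one-sided clause $\bar x\le\bar y\,\|\,f(\bar x)\le f(\bar y)$. If $u$ is not a data term, it contains an argument $w$ that is a non-ground data term. Replace this occurrence by a fresh variable $y$ and add the guard $w\le y$. The result is equivalent, because $u$ is monotone in that position. Once $u$ is a data term, replace the inequality by $\Box$ and add its negation $u-s+1\le\sum a_ix_i$ to the guard. ∎

An example is $x+3f(x)\le f(f(x))+f(g(x))$, with $f$ monotone.

### Stratified classes

In [8], integer constraints are added to the stratified classes of [1], under the assumption that integer terms have only integer subterms. For clauses without image atoms, this assumption can be removed.

Add finitely many uninterpreted sorts, each with a level in $\mathbb N$. If the range of a symbol is not $\mathbb Z$, we require its non-integer argument sorts to have lower levels than its range. Symbols of range $\mathbb Z$ may have arguments of any sort. Definitions 1 and 2 extend as follows: every *integer* argument is a variable or a ground term, and data formulas may contain equations between non-integer terms. For instance,
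$$\mathit{due}(\mathit{log}(x))\le y\ \|\ \mathit{done}(\mathit{log}(x),y)$$
is allowed, although $\mathit{log}$ maps integers to tasks and $\mathit{due}$ maps tasks back to integers.

**Theorem 23.** *Satisfiability of one-sided clauses over such a signature is decidable.*

*Proof.* We may assume that every sort has a constant. A *pattern* is an application without non-integer variables whose integer arguments, at all depths, are pairwise distinct variables. By induction on levels, there are finitely many patterns up to renaming.

In any interpretation, $\mathbb Z$ and the values of the non-integer patterns form a countable substructure, and universal sentences pass to substructures. Satisfiability is therefore preserved when each non-integer variable is replaced, in all possible ways, by a pattern of its sort with fresh variables.

Every application is now an instance $p(\bar u)$ of a pattern, where the $u_i$ are variables or ground integer terms. Replace it by $f_p(\bar u)$, for a new symbol $f_p:\mathbb Z^d\to\mathbb Z$, and proceed likewise inside the $u_i$.

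For any two patterns with the same head, possibly two copies of one pattern, add a congruence clause. In it, the two patterns share the variables directly below the head and no others. It states that if the translations of their non-integer arguments are equal, then so are the translations of the patterns. The resulting set is one-sided and has the single sort $\mathbb Z$.

A countable model of the original set gives a model of the new one, by injecting each sort into $\mathbb Z$. Conversely, interpret each non-integer sort as the set of values of the $f_p$, for $p$ of that sort. The congruence clauses make the original symbols well defined on these sets, and the original clauses hold. Theorem 18 completes the proof. ∎

## 8 Discussion

Instantiating with upper bounds alone was introduced to save instances. We have shown that it also enlarges the decidable class, since lower bounds may then be arbitrary data terms. For bounded clauses, ordinary finite instantiation suffices. For unbounded clauses it does not, and the certificates of Section 5 supply the missing reasoning at no cost in worst-case complexity over the Bernays–Schönfinkel class.

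Unlike the scheme of [8], our procedure for unbounded clauses is not generic in the theory of the array elements. Step 1 of Lemma 14 uses the fact that distinct integers with a common lower bound tend to infinity. Real-valued entries can converge instead, and would require scales that tend to zero. We leave this case open. The procedure has not been implemented, and a practical version would need to generate the conditions of a certificate on demand.
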